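\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Gm}{\mathcal{G}_\eta}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\rm rms}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bM}{\mathbf{M}}
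\newcommand{\bth}{{\bm\theta}}
\newcommand{\bphi}{{\bm\phi}}
\newcommand{\bpsi}{{\bm\psi}}
\newcommand{\bchi}{{\bm\chi}}
\newcommand{\bom}{{\bm\omega}}
\newcommand{\Erff}{E_{\rm rff}}
\newcommand{\eagg}{\epsilon_{\rm agg}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Second-Moment Proof of the Sample Complexity of Networked Policy Optimization with Continuous State-Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Dai, Yu, and Ren showed that the Continuous Distributed Coupled Policy Gradient (CDCPG) algorithm needs $\widetilde O(\epsilon^{-2})$ samples to bring the expected squared projected-gradient mapping within $\epsilon$ of an explicit floor. We give a short, self-contained proof of this theorem. A deterministic inequality bounds the error of the least-squares temporal-difference critic on every sample path, including those on which the empirical matrix is singular. All sampling error then reduces to the variance of an average, so matrix concentration, vector concentration, and per-iteration failure events are not needed. The random-feature error is integrated before it is estimated, which removes the truncation of the state space and both tail bounds. One inequality for convex projections handles the critic's bias and the actor's step. For the same algorithm and under the same assumptions, the proof gives $O(\epsilon^{-2})$ samples with no logarithmic factor, and a floor at most one seventh of the original.
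\end{abstract}

\section{Introduction}

When agents on a network share one objective but each sees only its surroundings, a policy-gradient method has to work from local value estimates. Wang, Dai, Yu, and Ren~\cite{wang} analyzed such a method, CDCPG, for Gaussian dynamics with continuous states and actions. Every agent fits a least-squares temporal-difference (LSTD) critic on random Fourier features (RFF) and takes a projected gradient step using the critics of nearby agents. Their main result~\cite[Thm.~6]{wang}, derived from the convergence bound~\cite[Thm.~5]{wang}, says that $\widetilde O(\epsilon^{-2})$ samples suffice for stationarity up to $\epsilon$ plus an approximation floor.

The proof in~\cite{wang} establishes more along the way than the theorem uses. It approximates a kernel uniformly in both arguments, although only an integral over the second argument matters, and so it must cut off an unbounded domain and bound two tails. It controls each critic with high probability, although the conclusion concerns an expectation, and so it must invoke matrix and vector concentration and then pay for their failure events. We instead estimate each error directly in the norm in which it is used.

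\subsection{Related Work}

\emph{Locality and spectral critics.} The model, the algorithm, and the division of the error into spatial, finite-feature, and sampling parts are those of~\cite{wang}, which contains the only earlier proof of the theorem known to us. Truncation under exponential decay, and the cancellation of distant rewards against the score, come from Qu et al.~\cite{qu}. The local spectral representation is due to Ren et al.~\cite{ren}. Our Theorem~\ref{thm:rep} and the distant-reward estimate in Lemma~\ref{lem:grad} repeat these arguments in the form used by~\cite{wang}. W.~Wang et al.~\cite{neural} recently added localization, critic, and actor errors in root mean square, as we do, for a different algorithm with neural critics on finite spaces.

\emph{Random features.} The features and the net argument originate with Rahimi and Recht~\cite{rahimi}. Sriperumbudur and Szab\'o~\cite{sriperumbudur} give sharper uniform and $L^r$ bounds on compact sets. Here the second kernel argument ranges over the whole space, and we apply the net argument to the error after averaging over it.

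\emph{Policy evaluation and projected ascent.} The projected Bellman argument goes back to Tsitsiklis and Van Roy~\cite{tsitsiklis}. The $\sqrt\gamma$-contraction appears in~\cite{hallak} for emphatic weights and in~\cite{laan,wang} for the discounted occupancy. Pires and Szepesv\'ari~\cite{pires} advocated deterministic error bounds for penalized LSTD and noted that the rank-one summands can be measured in Frobenius norm. Mean-square analysis of thresholded linear solves is familiar from inverse problems~\cite{hoffmann}. Theorem~\ref{thm:lstd} applies these ideas to the CDCPG critic. For the actor, \cite{wang} follows Ghadimi et al.~\cite{ghadimi}. We compare the noisy step with the exact projected step, as in Reddi et al.~\cite{reddi}, and obtain a constrained form of the descent lemma in~\cite{page}.

\subsection{Contributions}

The proof is simplified in three places, summarized in Table~\ref{tab:tools}.
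\begin{enumerate}
\item \emph{Critic estimation without concentration.} If the empirical TD matrix is accurate, it can be inverted stably. If it is inaccurate, its error already dominates the diameter of the ball onto which the critic is projected. One pathwise inequality covers both cases, and second moments finish the estimate for every batch size (Theorem~\ref{thm:lstd}).
\item \emph{Kernel approximation without tails.} The Gaussian weight on the next state is a multiple of a probability density. Jensen's inequality therefore passes Hoeffding's bound through the integral, and only the bounded drift needs a net (Theorem~\ref{thm:rff}).
\item \emph{One projection inequality for critic and actor.} Lemma~\ref{lem:hilbert}(a) gives both the population LSTD error and the progress of a projected step (Lemmas~\ref{lem:pop} and~\ref{lem:ascent}). The actor's bias and noise are then bounded together.
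\end{enumerate}

\emph{Scope.} Corollary~\ref{cor:original} recovers Theorems~5 and~6 of~\cite{wang} with their original schedule, event, and constants. No result of~\cite{wang} is assumed. Beyond textbook inequalities, we quote only Hoeffding's lemma and the covering number of a ball. The decay, conditioning, and smoothness conditions remain hypotheses. We do not reprove the high-probability critic bounds or the conditioning diagnostic of~\cite{wang}, since the main theorem does not need them.

\begin{table*}[!t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:tools}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{2.7cm}p{8.2cm}p{5.7cm}@{}}
\hline
\textbf{Step} & \textbf{Proof in~\cite{wang}} & \textbf{This paper}\\
\hline
Kernel approximation & compact core, net in two arguments, chi-square bound, tails of the true and approximate kernels & Jensen's inequality, net in one argument\\
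Critic estimation & matrix Bernstein and Pinelis inequalities, minimum batch size, good events, conversion back to expectation & one pathwise inequality, variance of an average\\
Actor & separate bias and noise bounds, passage through the stochastic gradient mapping & one triangle inequality, the projection inequality already used for the critic\\
Sample count & $\widetilde O(\epsilon^{-2})$ & $O(\epsilon^{-2})$\\
\hline
\end{tabular}
\end{table*}

Section~\ref{sec:pre} sets up the problem. Sections~\ref{sec:rff} and~\ref{sec:rep} treat approximation, Section~\ref{sec:alg} treats one iteration of the algorithm, and Section~\ref{sec:conv} proves the main theorem. Three proofs and some routine regularity facts are placed in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\norm{\cdot}_F$ for the Frobenius norm, $\sigma_{\min}$ for the least singular value, and $\Pi_C$ for the projection onto a closed convex set $C$. For a random element $X$ of a normed space, $\rms{X}:=(\E\norm{X}^2)^{1/2}$. The agents $i\in[n]$ are the vertices of an undirected graph with degrees at most $\Delta$, where $\Delta\ge2$. Let $\N_i^j$ be the ball of radius $j$ about $i$, $\N_i:=\N_i^1$, and $D_j:=\max_i|\N_i^j|$. Fix integers $\kappa_\pi\ge0$ and $\kappa\ge\kappa_\pi+1$, and put $\kappa_c:=\kappa+\kappa_\pi$.

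Two elementary facts are used repeatedly.

\begin{lemma}\label{lem:hilbert}
In a real Hilbert space:
\begin{enumerate}
\item[(a)] if $C$ is closed and convex and $z\in C$, then for all $x,y$,
\[
\norm{x-\Pi_Cy}^2\le\norm{x-z}^2+\norm{x-y}^2;
\]
\item[(b)] if $\bar X$ is the average of $N$ i.i.d.\ elements of norm at most $a$, then $\rms{\bar X-\E\bar X}\le a/\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), translate so that $\Pi_Cy=0$. The optimality condition for the projection is then $\inner{y}{z}\le0$, and the right side minus the left side equals $\norm{x-y-z}^2-2\inner{y}{z}\ge0$. For (b), expand the square; the cross terms have mean zero.
\end{proof}

\subsection{Networked model and problem statement}

Agent $i$ has a state $\bs_i\in\R^{d_S}$, an action $\ba_i$ in a compact subset of $\R^{d_A}$, and a reward $r_i(\bs_{\N_i},\ba_{\N_i})$. It draws its action from a density $\pi_i(\cdot\mid\bs_{\N_i^{\kappa_\pi}};\bth_i)$, independently of the other agents given the state. Write $\bx=(\bs,\ba)$ for a joint state-action pair. A parameter $\bth\in\Theta_0$ and a fixed initial state law determine a Markov chain $\bx_0,\bx_1,\ldots$. For $\gamma\in(0,1)$, define
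\begin{align*}
Q_i(\bx)&:=\textstyle\sum_{t\ge0}\gamma^t\,\E[r_i(\bx_t)\mid\bx_0=\bx],\\
\nu&:=\textstyle(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(\bx_t),
\end{align*}
and $(\Pop f)(\bx):=\E[f(\bx_1)\mid\bx_0=\bx]$, all of which depend on $\bth$. Then $Q_i=r_i+\gamma\Pop Q_i$. The norm of $L^2(\nu)$ is $\norm{\cdot}_\nu$.

The objective is $J(\bth):=\sum_i\E Q_i(\bx_0)$. Stationarity is measured by the projected-gradient mapping
\[
\Gm(\bth):=\eta^{-1}\bigl(\Pi_{\Theta_0}(\bth+\eta\nabla J(\bth))-\bth\bigr).
\]

\subsection{Assumptions}

The labels follow~\cite{wang}. Set~C involves the features and appears in Section~\ref{sec:alg}. Condition (D3) of~\cite{wang} is not needed.

\begin{assumption}[Set A: Model]\hfill
\begin{enumerate}
\item[(A1)] The next state of agent $i$ is $f_i(\bs_{\N_i},\ba_{\N_i})$ plus independent centered Gaussian noise of covariance $\sigma^2\mathbf I$, where $\sigma>0$, $f_i$ is continuous, and $\norm{f_i}\le B_f$.
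\item[(A2)] Each $r_i$ is measurable and $|r_i|\le\bar r$, with $\bar r>0$.
\item[(A3)] Each $\pi_i$ is jointly measurable. Up to a fixed null set, it is positive exactly on a set of actions that depends on neither the state nor the parameter. There it is differentiable in $\bth_i$ on an open convex neighborhood of $\Theta_{0,i}$, and the score $\bpsi_i:=\nabla_{\bth_i}\log\pi_i$ satisfies $\norm{\bpsi_i}\le G$, with $G>0$.
\item[(A4)] $\Theta_0=\prod_i\Theta_{0,i}$ with compact convex factors, and the initial parameter $\bth^{(0)}$ lies in $\Theta_0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Set B: Decay]
There are $c>0$ and $\rho\in(0,1)$ such that, for all $\bth\in\Theta_0$, $i\in[n]$, and $j\ge1$, we have $|Q_i(\bx)-Q_i(\tilde\bx)|\le c\rho^{j+1}$ whenever $\bx$ and $\tilde\bx$ agree on $\N_i^j$. As in~\cite[Thm.~6]{wang}, we also require $\tilde\delta:=(\Delta-1)\rho<1$.
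\end{assumption}

\begin{assumption}[Set D: Sampling and smoothness]\hfill
\begin{enumerate}
\item[(D1)] Given the features and the past, each iteration receives two independent batches under the current parameter. The critic batch has $M_s$ i.i.d.\ pairs $(\bx,\bx')$, where $\bx\sim\nu$ and $\bx'$ is a one-step successor of $\bx$. The actor batch has $M_g$ i.i.d.\ draws from $\nu$. The agents share both batches and know the local drifts, rewards, and feature draws that they need.
\item[(D2)] $\nabla J$ is $L_J$-Lipschitz on $\Theta_0$, with $L_J>0$.
\end{enumerate}
\end{assumption}

Set~A gives $|Q_i|\le Q_{\max}:=\bar r/(1-\gamma)$, and hence $\Delta_J:=\sup_{\Theta_0}J-J(\bth^{(0)})\le2nQ_{\max}$. It also gives the policy-gradient and score identities~\cite{sutton}
\begin{equation}\label{eq:pg}
\nabla_{\bth_i}J=\frac1{1-\gamma}\sum_{\ell=1}^n\E_\nu[Q_\ell\bpsi_i],\quad
\E_\nu[\bpsi_i\mid\bs,\ba_{-i}]=\mathbf0,
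\end{equation}
which Appendix~\ref{app:reg} verifies for continuous spaces.

\section{Spectral Representation Framework}\label{sec:rff}

Fix $\alpha\in(0,1)$ and put $\beta:=\sqrt{1-\alpha^2}$, $d:=D_\kappa d_S$, and $R:=\sqrt{D_\kappa}B_f/\beta$. The scaled local drift $\bu_i(\bx):=\beta^{-1}(f_j(\bx))_{j\in\N_i^\kappa}$ has dimension $d_i\le d$ and norm at most $R$. Given $\bx$, the next state $\by$ on $\N_i^\kappa$ is Gaussian with mean $\beta\bu_i(\bx)$. Expanding the square shows that its density is
\begin{equation}\label{eq:split}
P_i(\by\mid\bx)=g_i(\bx)\,p(\by)\,k(\bu_i(\bx),\beta\by),
\end{equation}
where $k(\bu,\bv):=e^{-\norm{\bu-\bv}^2/(2\sigma^2)}$, $p(\by):=e^{-\alpha^2\norm{\by}^2/(2\sigma^2)}$, and $g_i(\bx):=(2\pi\sigma^2)^{-d_i/2}e^{\alpha^2\norm{\bu_i(\bx)}^2/(2\sigma^2)}$. With
\begin{align*}
\bar g&:=\max\{1,(2\pi\sigma^2)^{-1}\}^{d/2}\,e^{\alpha^2R^2/(2\sigma^2)},\\
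\tilde g&:=\bar g\,\max\{1,2\pi\sigma^2/\alpha^2\}^{d/2},
\end{align*}
we have $g_i\le\bar g$ and $g_i\int p\le\tilde g$.

For $\ell\in[m]$, draw independent centered Gaussian vectors $\bom_{i,\ell}\in\R^{d_i}$ of covariance $\sigma^{-2}\mathbf I$ and independent uniform phases $b_{i,\ell}\in[0,2\pi]$. Set
\[
\bchi_i(\bu):=\sqrt{2/m}\,\bigl(\cos(\bom_{i,\ell}^\top\bu+b_{i,\ell})\bigr)_{\ell=1}^m .
\]
Let $\hat P_i$ be the right side of~\eqref{eq:split} with $k$ replaced by $\hat k_i(\bu,\bv):=\inner{\bchi_i(\bu)}{\bchi_i(\bv)}$. The critic features of~\cite{wang} are
\[
\bphi_i(\bx):=\bigl(r_i(\bx),\ \bar g^{-1}g_i(\bx)\bchi_i(\bu_i(\bx))\bigr)\in\R^{m+1}.
\]
They depend only on the coordinates in $\N_i^{\kappa+1}$, and $\norm{\bphi_i}\le L:=\sqrt{\bar r^2+2}$.

\begin{theorem}[Kernel approximation]\label{thm:rff}
Assume (A1). Let $\epsilon_P>0$, $\delta_{\rm rff}\in(0,1)$, and $t:=\epsilon_P/\tilde g$. If
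\begin{equation}\label{eq:m}
m\ge\frac{32}{t^2}\Bigl[\log\frac{4n}{\delta_{\rm rff}}+d\log\Bigl(1+\frac{32nR\sqrt d}{\sigma\delta_{\rm rff}t}\Bigr)\Bigr],
\end{equation}
then the event
\[
\Erff:=\Bigl\{\sup_{i,\bx}\int\bigl|P_i(\by\mid\bx)-\hat P_i(\by\mid\bx)\bigr|\,d\by\le\epsilon_P\Bigr\}
\]
has probability at least $1-\delta_{\rm rff}$.
\end{theorem}

Appendix~\ref{app:rff} gives the proof. The event is the one in~\cite[Thm.~1]{wang}, whose hypothesis is
\begin{equation}\label{eq:m_old}
m\ge\frac{128(2d+1)}{t^2}\log\Bigl[\frac{4n}{\delta_{\rm rff}}\Bigl(1+\frac{16R'K_\delta}{t}\Bigr)\Bigr]
\end{equation}
with $K_\delta=4n\sqrt d/(\sigma\delta_{\rm rff})+1/\sigma$ and a certain radius $R'\ge R$. Since $16R'K_\delta\ge64nR\sqrt d/(\sigma\delta_{\rm rff})$, condition~\eqref{eq:m_old} implies~\eqref{eq:m}.

\section{Exponential Decay and $Q$-Function Representation}\label{sec:rep}

Fix a reference pair $\bx^\circ$. Let $Q_i^{[j]}(\bx)$ be the value of $Q_i$ after all coordinates of $\bx$ outside $\N_i^j$ are overwritten by those of $\bx^\circ$. Set~B is used only through
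\begin{equation}\label{eq:freeze}
|Q_i-Q_i^{[j]}|\le c\rho^{j+1},\qquad j\ge1.
\end{equation}

\begin{theorem}[Linear representation]\label{thm:rep}
Under Sets~A--B and on $\Erff$, for every $i$ and $\bth$ there is $\bw_i^\circ\in\R^{m+1}$ with
\[
\sup_\bx|Q_i-\bphi_i^\top\bw_i^\circ|\le B:=\gamma c\rho^{\kappa-\kappa_\pi+1}+\gamma Q_{\max}\epsilon_P.
\]
\end{theorem}

The proof, in Appendix~\ref{app:rep}, makes two substitutions in the Bellman equation, one for each term of $B$.

\section{Algorithm and LSTD Analysis}\label{sec:alg}

\subsection{Population TD matrix and algorithm}

For $(\bx,\bx')$ distributed as in (D1), let
\begin{equation}\label{eq:Mb}
\begin{aligned}
\bM_i&:=\E\bigl[\bphi_i(\bx)(\bphi_i(\bx)-\gamma\bphi_i(\bx'))^\top\bigr],\\
\bb_i&:=\E[\bphi_i(\bx)r_i(\bx)].
\end{aligned}
\end{equation}
For a given $\mu>0$, call $\bth$ \emph{stable} if $\sigma_{\min}(\bM_i)\ge\mu$ for every $i$.

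\begin{assumption}[Set C: TD stability]
The event $E_M$ that every $\bth\in\Theta_0$ is stable has probability at least $1-\delta_M>0$ over the feature draw.
\end{assumption}

Algorithm~\ref{alg} is CDCPG with the ridge parameter equal to zero, as prescribed in~\cite[Thms.~5 and~6]{wang}.

\begin{algorithm}[!t]
\caption{CDCPG~\cite{wang}}\label{alg}
\textbf{Input:} $\bth^{(0)}$, step size $\eta$, integers $K,M_s,M_g\ge1$, radius $W:=L\bar r/\mu$, threshold $0\le\tau<\mu/2$.
\begin{algorithmic}[1]
\State Draw the features once.
\For{$k=0,\ldots,K-1$, all agents $i$ in parallel}
\State Receive the two batches of (D1) under $\bth^{(k)}$.
\State Form the critic-batch averages $\hat\bM_i,\hat\bb_i$ of~\eqref{eq:Mb}.
\State $\tilde\bw_i\gets\hat\bM_i^{-1}\hat\bb_i$ if $\sigma_{\min}(\hat\bM_i)>\tau$, else $\mathbf0$.
\State $\hat\bw_i\gets\Pi_{\{\norm{\bw}\le W\}}\tilde\bw_i$ and $\hat Q_i\gets\bphi_i^\top\hat\bw_i$.
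\State $\hat\bg_i\gets$ actor-batch average of $\frac1{1-\gamma}\sum_{\ell\in\N_i^{\kappa_c}}\hat Q_\ell\bpsi_i$.
\State $\bth_i^{(k+1)}\gets\Pi_{\Theta_{0,i}}(\bth_i^{(k)}+\eta\hat\bg_i)$.
\EndFor
\end{algorithmic}
\textbf{Output:} an iterate chosen uniformly from $\bth^{(0)},\ldots,\bth^{(K-1)}$.
\end{algorithm}

For the rest of this section, assume Sets~A, B, and~D, and fix a feature realization in $\Erff$ and a stable parameter $\bth$. Only the two batches are random. Put $\bw_i^\ast:=\bM_i^{-1}\bb_i$.

\subsection{Population LSTD error}

\begin{lemma}\label{lem:pop}
$\norm{Q_i-\bphi_i^\top\bw_i^\ast}_\nu\le B/\sqrt{1-\gamma}$.
\end{lemma}

\begin{proof}
The successor $\bx'$ has law $(1-\gamma)\sum_t\gamma^t\mathrm{Law}(\bx_{t+1})\le\nu/\gamma$. By Jensen's inequality, every bounded $f$ therefore satisfies
\[
\norm{\gamma\Pop f}_\nu^2\le\gamma^2\,\E f(\bx')^2\le\gamma\norm{f}_\nu^2 .
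\]
Let $q:=\bphi_i^\top\bw_i^\ast$ and $y:=r_i+\gamma\Pop q$. Since $\E_\nu[\bphi_i(y-q)]=\bb_i-\bM_i\bw_i^\ast=\mathbf0$, the function $q$ is the projection of $y$ onto the span of the features in $L^2(\nu)$. Moreover $Q_i-y=\gamma\Pop(Q_i-q)$. Lemma~\ref{lem:hilbert}(a), with $x=Q_i$ and $z=\bphi_i^\top\bw_i^\circ$, gives $\norm{Q_i-q}_\nu^2\le B^2+\gamma\norm{Q_i-q}_\nu^2$.
\end{proof}

\subsection{Finite-sample LSTD error}

\begin{theorem}[Mean-square critic error]\label{thm:lstd}
For every $M_s\ge1$,
\[
\rms{\hat\bw_i-\bw_i^\ast}\le\frac{12L^2W}{\mu\sqrt{M_s}}.
\]
\end{theorem}

\begin{proof}
Drop the index $i$. Since $\norm{\bb}\le L\bar r=\mu W$, we have $\norm{\bw^\ast}\le W$. We claim that, for every batch,
\begin{equation}\label{eq:pathwise}
\norm{\hat\bw-\bw^\ast}\le\frac2\mu\norm{\hat\bb-\bb}+\frac{4W}\mu\norm{\hat\bM-\bM}_F.
\end{equation}
If $\norm{\hat\bM-\bM}_F>\mu/2$, the right side exceeds $2W$, the diameter of a ball that contains both vectors. Otherwise $\sigma_{\min}(\hat\bM)\ge\mu/2>\tau$, so
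\[
\tilde\bw-\bw^\ast=\hat\bM^{-1}\bigl[(\hat\bb-\bb)-(\hat\bM-\bM)\bw^\ast\bigr].
\]
Here $\norm{\hat\bM^{-1}}\le2/\mu$, and projecting onto the ball does not increase the distance to $\bw^\ast$. This proves~\eqref{eq:pathwise}.

The summands of $\hat\bM$ are outer products, so their Frobenius norms are at most $2L^2$. In particular $\mu\le\norm{\bM}_F\le2L^2$, and the summands of $\hat\bb$ have norm at most $\mu W\le2L^2W$. Take $\rms{\cdot}$ in~\eqref{eq:pathwise} and apply Lemma~\ref{lem:hilbert}(b) to both terms.
\end{proof}

\subsection{Distributed policy gradient}

Define
\begin{gather*}
A:=\frac{G^2D_{\kappa_c}^2}{(1-\gamma)^2},\qquad
\sigma_g:=\sqrt A\,LW,\qquad
\sigma_s:=\frac{12L^2\sigma_g}{\mu},\\
\eagg:=\frac{Gc}{1-\gamma}\cdot\frac{\Delta}{\Delta-1}\cdot\frac{\tilde\delta^{\kappa_c+1}}{1-\tilde\delta}.
\end{gather*}

\begin{lemma}[Gradient error]\label{lem:grad}
For every $i$,
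\[
\rms{\hat\bg_i-\nabla_{\bth_i}J}\le\frac{\sigma_g}{\sqrt{M_g}}+\frac{\sigma_s}{\sqrt{M_s}}+B\sqrt{\frac A{1-\gamma}}+\eagg .
\]
\end{lemma}

The four terms come from the actor batch, the critic batch, the population critic, and the omitted rewards. Appendix~\ref{app:grad} adds them with the triangle inequality.

\section{Convergence and Sample Complexity}\label{sec:conv}

\subsection{Main convergence bound}

\begin{lemma}[One projected step]\label{lem:ascent}
Assume (A4) and (D2). Let $0<\eta\le1/L_J$ and $\bth\in\Theta_0$. For any vector $\hat\bg$, the point $\bth^+:=\Pi_{\Theta_0}(\bth+\eta\hat\bg)$ satisfies
\[
\norm{\Gm(\bth)}^2\le\tfrac2\eta\bigl(J(\bth^+)-J(\bth)\bigr)+\norm{\hat\bg-\nabla J(\bth)}^2.
\]
\end{lemma}

\begin{proof}
Let $\bg:=\nabla J(\bth)$ and $C:=(\Theta_0-\bth)/\eta$. Then $\bu:=\Gm(\bth)=\Pi_C\bg$ and $\bv:=(\bth^+-\bth)/\eta=\Pi_C\hat\bg$. Smoothness, followed by Lemma~\ref{lem:hilbert}(a) with $(x,y,z)=(\bg,\hat\bg,\bu)$, gives
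\begin{align*}
\tfrac2\eta\bigl(J(\bth^+)-J(\bth)\bigr)&\ge2\inner{\bg}{\bv}-\norm{\bv}^2\\
&=\norm{\bg}^2-\norm{\bg-\bv}^2\\
&\ge\norm{\bg}^2-\norm{\bg-\bu}^2-\norm{\hat\bg-\bg}^2.
\end{align*}
Since $\mathbf0\in C$, we have $\inner{\bg-\bu}{\bu}\ge0$, and so $\norm{\bg}^2-\norm{\bg-\bu}^2\ge\norm{\bu}^2$.
\end{proof}

Define the floor $\Phi$ and the averaged stationarity $S_K$ by
\[
\Phi:=\frac{4AB^2}{1-\gamma}+4\eagg^2,\qquad
S_K:=\frac1{nK}\sum_{k<K}\E\norm{\Gm(\bth^{(k)})}^2 ,
\]
where the expectation is over the batches with the features held fixed.

\begin{theorem}[Convergence]\label{thm:conv}
Assume Sets~A--D and $0<\eta\le1/L_J$. For every feature realization in $E_M\cap\Erff$ and all $K,M_s,M_g\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:conv}
S_K\le\frac{2\Delta_J}{n\eta K}+\frac{4\sigma_g^2}{M_g}+\frac{4\sigma_s^2}{M_s}+\Phi .
\end{equation}
\end{theorem}

\begin{proof}
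By (A4), the agents' updates together form one projection onto $\Theta_0$ with direction $\hat\bg^{(k)}=(\hat\bg_i)_i$. Summing Lemma~\ref{lem:ascent} over $k$ gives
\[
\sum_{k<K}\norm{\Gm(\bth^{(k)})}^2\le\frac{2\Delta_J}\eta+\sum_{k<K}\norm{\hat\bg^{(k)}-\nabla J(\bth^{(k)})}^2 .
\]
On $E_M$ every iterate is stable, so Lemma~\ref{lem:grad} applies conditionally on the past. The square of a sum of four numbers is at most four times the sum of their squares. Each term of the last sum therefore has expectation at most $n(4\sigma_g^2/M_g+4\sigma_s^2/M_s+\Phi)$. Divide by $nK$.
\end{proof}

\subsection{Fixed-locality complexity}

\begin{theorem}[Sample complexity]\label{thm:main}
Assume Sets~A--D, condition~\eqref{eq:m}, and $0<\eta\le1/L_J$. Let $\epsilon>0$, and let the positive integers $K,M_g,M_s$ satisfy
\begin{equation}\label{eq:budget}
K\ge\frac{4\Delta_J}{n\eta\epsilon},\qquad M_g\ge\frac{16\sigma_g^2}\epsilon,\qquad M_s\ge\frac{16\sigma_s^2}\epsilon .
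\end{equation}
Then $S_K\le\epsilon+\Phi$ on $E_M\cap\Erff$, an event of probability at least $1-\delta_M-\delta_{\rm rff}$. The smallest such budgets use
\[
K(M_s+M_g)\le\Bigl(1+\frac{8Q_{\max}}{\eta\epsilon}\Bigr)\Bigl(2+\frac{16(\sigma_g^2+\sigma_s^2)}\epsilon\Bigr)
\]
shared samples, which is $O(\epsilon^{-2})$ for fixed $\eta$.
\end{theorem}

\begin{proof}
The first three terms of~\eqref{eq:conv} are at most $\epsilon/2$, $\epsilon/4$, and $\epsilon/4$. The probability follows from Set~C and Theorem~\ref{thm:rff}, and the count from $\Delta_J\le2nQ_{\max}$.
\end{proof}

It remains to compare constants with~\cite{wang}. That paper sets $B_{\rm loc}:=2\gamma c\rho^{\kappa-\kappa_\pi+1}$, $B_{\rm rff}:=\gamma Q_{\max}\epsilon_P$, and
\[
\epsilon_{\rm floor}:=\frac{112}3\Bigl[\frac{A(B_{\rm loc}^2+B_{\rm rff}^2)}{1-\gamma}+\eagg^2\Bigr].
\]
For $\epsilon_Q>0$ and $\delta_\star\in(0,1)$, its critic batch is
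\begin{equation}\label{eq:Ms_old}
M_s=\Bigl\lceil\frac{512\,\ell_\star}{\mu^2}\max\Bigl\{L^4,\frac{L^2B_Y^2}{\epsilon_Q^2}\Bigr\}\Bigr\rceil,
\end{equation}
where $\ell_\star:=\log(4(m+1)/\delta_\star)$ and $B_Y:=L(\bar r+(1+\gamma)LW)$.

\begin{corollary}[Theorems 5 and 6 of~\cite{wang}]\label{cor:original}
Assume Sets~A--D and~\eqref{eq:m_old}. On $E_M\cap\Erff$, which has probability at least $1-\delta_M-\delta_{\rm rff}$, the following hold.
\begin{enumerate}
\item[(a)] If $0<\eta\le1/(4L_J)$ and $M_s$ is at least the value in~\eqref{eq:Ms_old}, then
\[
S_K\le\frac{16\Delta_J}{3n\eta K}+\frac{14}3\Bigl(\frac{\sigma_g^2}{M_g}+\bar\epsilon_b^2\Bigr),
\]
where $\bar\epsilon_b^2:=2\eagg^2+6A\epsilon_Q^2+4A(B_{\rm loc}+B_{\rm rff})^2/(1-\gamma)$.
\item[(b)] Let $\epsilon>0$. Take $M_s$ from~\eqref{eq:Ms_old}, with
\begin{gather*}
\epsilon_Q^2=\frac\epsilon{84A},\quad
\delta_\star=\min\Bigl\{\frac12,\frac{\epsilon_Q^2}{(LW+Q_{\max})^2}\Bigr\},\\
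\eta=\frac1{4L_J},\quad M_g=\Bigl\lceil\frac{42\sigma_g^2}\epsilon\Bigr\rceil,\\
K=\max\Bigl\{1,\Bigl\lceil\frac{64L_J\Delta_J}{n\epsilon}\Bigr\rceil\Bigr\}.
\end{gather*}
Then $S_K\le\epsilon+\epsilon_{\rm floor}/7$, and as $\epsilon\to0$,
\[
K(M_s+M_g)=\widetilde O\Bigl(\frac{L_JQ_{\max}}{\epsilon^2}\Bigl[\frac{L^6W^2A}{\mu^2}+\sigma_g^2\Bigr]\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that~\eqref{eq:m_old} implies~\eqref{eq:m}. We have $\ell_\star\ge1$, $B_Y\ge L^2W$, and $\sigma_s^2=144AL^6W^2/\mu^2$, so~\eqref{eq:Ms_old} gives $\sigma_s^2/M_s\le A\epsilon_Q^2/3$. As $B=B_{\rm loc}/2+B_{\rm rff}$, part (a) follows from~\eqref{eq:conv} term by term.

In (b), $M_s\ge252\sigma_s^2/\epsilon$, and all of~\eqref{eq:budget} holds. Cauchy--Schwarz gives $B^2\le\frac54(B_{\rm loc}^2+B_{\rm rff}^2)$, whence $\Phi\le\frac{15}{112}\epsilon_{\rm floor}\le\epsilon_{\rm floor}/7$. The count follows from $\Delta_J\le2nQ_{\max}$, $\ell_\star=O(\log(1/\epsilon))$, and $B_Y\le\mu W+2L^2W\le4L^2W$.
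\end{proof}

\begin{remark}[Stability along the trajectory only]
Drop Set~C, and let $T$ be the first $k$ for which $\bth^{(k)}$ is not stable, capped at $K$. In the proof of Theorem~\ref{thm:conv}, sum over $k<T$ only. The event $\Erff\cap\{k<T\}$ is determined before the batches of iteration $k$ are drawn, and Lemma~\ref{lem:grad} applies on it. Hence the right side of~\eqref{eq:conv} also bounds
\[
\E\Bigl[\frac{\mathbf1_{\Erff}}{nK}\sum_{k<T}\norm{\Gm(\bth^{(k)})}^2\Bigr],
\]
with the expectation now including the features. With the schedule of Corollary~\ref{cor:original}(b), this is the stopped-process bound of~\cite[Thm.~7(a)]{wang}.
\end{remark}

\section{Conclusion}

Once the features are drawn, the guarantee for CDCPG follows from a projection inequality, the variance of an average, and the pathwise bound~\eqref{eq:pathwise}. Exponential concentration enters only once, in scalar form, to control the feature draw. The logarithm in the original sample count came from the high-probability treatment of the critic and disappears with it. The dependence on the conditioning constant $\mu$ is unchanged, and we have not addressed when Set~C holds.

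\appendices

\section{Proof of Theorem~\ref{thm:rff}}\label{app:rff}

We quote two facts. Hoeffding's lemma~\cite{hoeffding} states that a random variable $\xi\in[-2,2]$ satisfies $\E e^{\lambda(\xi-\E\xi)}\le e^{2\lambda^2}$ for all real $\lambda$. A Euclidean ball of radius $R$ in dimension at most $d$ contains an $a$-net of at most $(1+2R/a)^d$ points~\cite[Cor.~4.2.13]{vershynin}.

\begin{proof}
Fix $i$ and write $\delta=\delta_{\rm rff}$. Define
\[
F(\bu):=\int\bigl|\hat k_i(\bu,\beta\by)-k(\bu,\beta\by)\bigr|\,\frac{p(\by)}{\int p}\,d\by .
\]
By~\eqref{eq:split}, the integral in $\Erff$ is at most $\tilde gF(\bu_i(\bx))$. By a union bound over agents, it suffices to show that $\sup_{\norm{\bu}\le R}F(\bu)>t$ has probability at most $\delta/n$.

\emph{Step 1 (one point).} The value $\hat k_i(\bu,\bv)$ is an average of $m$ i.i.d.\ variables in $[-2,2]$, each of the form
\[
\cos(\bom^\top(\bu-\bv))+\cos(\bom^\top(\bu+\bv)+2b)
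\]
and so of mean $k(\bu,\bv)$. Hoeffding's lemma gives $\E e^{\lambda|\hat k_i-k|}\le2e^{2\lambda^2/m}$ at every $(\bu,\bv)$, for $\lambda>0$. Since $p/\int p$ is a probability density, Jensen's inequality and Tonelli's theorem give the same bound for $\E e^{\lambda F(\bu)}$. Markov's inequality with $\lambda=mt/8$ yields
\[
\Prob(F(\bu)>t/2)\le2e^{-mt^2/32}.
\]

\emph{Step 2 (all points).} For every $\bv$, the function $\hat k_i(\cdot,\bv)$ is Lipschitz with constant $\Lambda:=\frac2m\sum_\ell\norm{\bom_{i,\ell}}$. Its mean $k(\cdot,\bv)$ is therefore Lipschitz with constant $\E\Lambda\le2\sqrt d/\sigma$, and $F$ is $(\Lambda+\E\Lambda)$-Lipschitz. Take an $a$-net of the ball with $a:=\sigma\delta t/(16n\sqrt d)$. If $\sup F>t$, then either $F>t/2$ at a net point or $a(\Lambda+\E\Lambda)>t/2$. Step~1 and Markov's inequality bound the probability of this by
\[
2\Bigl(1+\frac{2R}a\Bigr)^de^{-mt^2/32}+\frac{8a\sqrt d}{\sigma t}.
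\]
The first term is at most $\delta/(2n)$ by~\eqref{eq:m}, and the second equals $\delta/(2n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

\begin{proof}
Let $j:=\kappa-\kappa_\pi\ge1$. The agents in $\N_i^j$ choose their actions from the states in $\N_i^\kappa$. The average of $Q_i^{[j]}(\bs',\ba')$ over $\ba'\sim\pi(\cdot\mid\bs')$ is thus a function $h(\by)$ of $\by=\bs'_{\N_i^\kappa}$ alone, with $|h|\le Q_{\max}$. Consequently $\Pop Q_i^{[j]}(\bx)=\int h(\by)P_i(\by\mid\bx)\,d\by$.

On the right side of $Q_i=r_i+\gamma\Pop Q_i$, replace $Q_i$ by $Q_i^{[j]}$, and then $P_i$ by $\hat P_i$. The first change costs at most $\gamma c\rho^{j+1}$ by~\eqref{eq:freeze}, and the second at most $\gamma Q_{\max}\epsilon_P$ on $\Erff$. What remains is $\bphi_i^\top\bw_i^\circ$, with
\[
\bw_i^\circ:=\Bigl(1,\ \gamma\bar g\int h(\by)p(\by)\bchi_i(\beta\by)\,d\by\Bigr).
\]
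The integral converges because $h$ and $\bchi_i$ are bounded.
\end{proof}

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

\begin{proof}
Let $I:=\N_i^{\kappa_c}$, and let $\bar\bg_i$ be the mean of $\hat\bg_i$ given the critic batch. By~\eqref{eq:pg},
\begin{align*}
\hat\bg_i-\nabla_{\bth_i}J={}&(\hat\bg_i-\bar\bg_i)+\frac1{1-\gamma}\sum_{\ell\in I}\E_\nu[(\hat Q_\ell-Q_\ell)\bpsi_i]\\
&-\frac1{1-\gamma}\sum_{\ell\notin I}\E_\nu[Q_\ell\bpsi_i].
\end{align*}
We bound the three terms in $\rms{\cdot}$ and add.

\emph{Actor batch.} Since $|\hat Q_\ell|\le LW$, each summand of $\hat\bg_i$ has norm at most $\sigma_g$. Lemma~\ref{lem:hilbert}(b), applied given the critic batch, bounds the first term by $\sigma_g/\sqrt{M_g}$.

\emph{Nearby rewards.} By Lemma~\ref{lem:pop},
\[
\norm{\E_\nu[(\hat Q_\ell-Q_\ell)\bpsi_i]}\le G\Bigl(L\norm{\hat\bw_\ell-\bw_\ell^\ast}+\frac B{\sqrt{1-\gamma}}\Bigr).
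\]
Theorem~\ref{thm:lstd} and $|I|\le D_{\kappa_c}$ bound the second term by $\sigma_s/\sqrt{M_s}+B\sqrt{A/(1-\gamma)}$.

\emph{Distant rewards.} If $2\le j\le\dist(i,\ell)$, then $Q_\ell^{[j-1]}$ does not depend on $\ba_i$, so $\E_\nu[Q_\ell^{[j-1]}\bpsi_i]=\mathbf0$ by the score identity in~\eqref{eq:pg}. Hence $\norm{\E_\nu[Q_\ell\bpsi_i]}\le Gc\rho^j$ by~\eqref{eq:freeze}. Agents in other components contribute zero, as $j$ may then be arbitrarily large. At most $\Delta(\Delta-1)^{j-1}$ agents lie at distance exactly $j$, so the third term is at most
\[
\frac{Gc}{1-\gamma}\sum_{j>\kappa_c}\Delta(\Delta-1)^{j-1}\rho^j=\eagg.\qedhere
\]
\end{proof}

\section{Differentiation and measurability}\label{app:reg}

With respect to a measure that does not depend on $\bth$, the law of $(\bx_0,\ldots,\bx_t)$ has density $\prod_{u\le t}\prod_i\pi_i$. By (A3), its logarithm is $(t+1)G$-Lipschitz in each $\bth_i$. The density and its gradient are therefore dominated, locally in $\bth$, by a multiple of the density at one parameter value. Differentiating under the integral gives
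\[
\nabla_{\bth_i}\E r_\ell(\bx_t)=\sum_{u\le t}\E[r_\ell(\bx_t)\bpsi_i(\bx_u)],
\]
which has norm at most $(t+1)\bar rG$. We may thus multiply by $\gamma^t$, sum over $t$ and $\ell$, and exchange the sums. Conditioning on $\bx_u$ then gives the first identity in~\eqref{eq:pg}. Differentiating $\int\pi_i\,d\ba_i=1$ gives the second.

The same domination makes $\bM_i$ continuous in $\bth$, and the integral defining $\Erff$ is continuous in $\bx$. Both $E_M$ and $\Erff$ can therefore be tested on countable dense sets and are measurable.

\end{document}
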